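# Comparing Two Maximal Split-Half Coefficients: A Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Studentized permutation tests can compare the reliability of two groups in terms of coefficient alpha, or of a split-half coefficient with a fixed split. We ask what can be achieved if each group is represented by its *best* split, as in Guttman's maximal split-half coefficient $\lambda_*$. The permutation test is then invalid: its limiting type I error can be arbitrarily close to one, even for normal data and equal sample sizes. We determine how far apart two such coefficients must be for a valid test to separate them. Let both tests be long and follow common factor models, and let the less reliable group have $n$ examinees and $k\le n/3$ items with error variances $\psi_j$. The critical difference is

$$(1-\lambda_*)\,\frac{\big(\sum_j\psi_j^{2/3}\big)^{3/2}}{\sqrt n\,\sum_j\psi_j},$$

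and the constant is sharp. Above this boundary, an explicit test has power tending to one. That test keeps its level in finite normal samples for arbitrary covariance matrices and unequal test lengths, and it does not compute the best split. Below the boundary, no test of uniform asymptotic level $\alpha$ is consistent. Under a mild additional condition, the greatest lower bound to reliability has the same boundary.

## 1. Introduction

In classical test theory, the reliability of a test score is the share of its variance that is due to true scores. A single administration does not identify this share, and so lower bounds are reported instead. One of the oldest bounds divides the $k$ items into two parts $A$ and $B$. Code the split by $s\in\{\pm1\}^k$, and let $\Sigma$ be the item covariance matrix. The split-half coefficient is

$$2\left(1-\frac{\mathbf 1'\Sigma_A\mathbf 1+\mathbf 1'\Sigma_B\mathbf 1}{\mathbf 1'\Sigma\mathbf 1}\right)=1-\frac{s'\Sigma s}{\mathbf 1'\Sigma\mathbf 1}.$$

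With uncorrelated errors, every split gives a lower bound to the reliability (Guttman, 1945). Their average over all splits into equal halves is coefficient $\alpha_C$ (Cronbach, 1951). The largest of these bounds is

$$\lambda_*(\Sigma)=1-\frac{e(\Sigma)}{V(\Sigma)},\qquad e(\Sigma)=\min_{s\in\{\pm1\}^k}s'\Sigma s,\qquad V(\Sigma)=\mathbf 1'\Sigma\mathbf 1, \tag{1}$$

which is usually called Guttman's maximal $\lambda_4$.

The sample version of (1) capitalizes on chance, as does the sample greatest lower bound (glb). This bias has been studied numerically by Verhelst (1998), ten Berge & Sočan (2004), Benton (2015) and Oosterwijk et al. (2017), and it motivates the modified coefficients of Hunt & Bentler (2015). For the glb, Shapiro & ten Berge (2000) derived an asymptotic bias at fixed test length. These papers concern particular estimators in one sample. They do not determine how much of the difficulty a better procedure could remove.

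For two samples, Pauly et al. (2016) developed permutation and bootstrap tests for $\alpha_C$, building on Chung & Romano (2013). They extended them to other smooth functions of $\Sigma$, including the split-half coefficient for any given split. It is natural to ask whether two groups can also be compared through their best splits, and at what cost. Since (1) is not differentiable where several splits tie, some irregularity is to be expected (Hirano & Porter, 2012). That observation does not tell us which differences remain detectable, and we know of no earlier answer.

We give an answer with the exact constant. The closest mathematical work concerns the detection of a rank-one perturbation of a known covariance matrix (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018). Our lower bound uses the second moment method of Perry et al. for a negative perturbation with random signs. Bandeira et al. (2019) used such perturbations to study the computational difficulty of bounding a quadratic form on $\{\pm1\}^k$. The exponent $2/3$ is familiar from instance-optimal testing of discrete distributions (Valiant & Valiant, 2017).

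Our null hypothesis differs from those in the detection literature, because it leaves both covariance matrices unrestricted apart from one equation. The main task is to construct a test that is valid on this whole set and still attains the lower bound, whatever the profile of the error variances.

Section 2 introduces the model. Section 3 treats the permutation test, the new procedure and the detection boundary. Section 4 carries the result over to the glb. Section 5 gives some numerical values and Section 6 concludes. All proofs are in the Mathematical Appendix.

## 2. Statistical Model

We observe two independent samples

$$X_{g,1},\dots,X_{g,n_g}\overset{i.i.d.}{\sim}\mathcal N_{k_g}(0,\Sigma_g),\qquad g=1,2,$$

with arbitrary positive definite $\Sigma_g$. Put $\widehat\Sigma_g=n_g^{-1}\sum_iX_{g,i}X_{g,i}'$. Unknown means can be removed by orthonormal contrasts, at the cost of one observation per group. With $\lambda_{*,g}=\lambda_*(\Sigma_g)$, we test

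$$H_0:\lambda_{*,1}=\lambda_{*,2}\qquad\text{against}\qquad H_1:\lambda_{*,1}\ne\lambda_{*,2}$$

at level $\alpha\in(0,1)$. For symmetric matrices, $A\preceq B$ (respectively $A\prec B$) means that $B-A$ is positive semidefinite (respectively definite).

The attraction of $\lambda_*$ is that it presupposes no factor model. We therefore require the *level* to hold for all pairs $(\Sigma_1,\Sigma_2)$ in $H_0$. *Power* is evaluated along sequences of common factor models. For fixed constants $r\in\mathbb N$, $K\ge1$ and $a<3$, these satisfy the following conditions in both groups.

**(A1)** $\Sigma_g=\Lambda_g\Lambda_g'+\Psi_g$. The loading matrix $\Lambda_g$ has at most $r$ columns, its rows have norm at most $K$, and $\Lambda_g'\Lambda_g\succeq(k_g/K)I$. The matrix $\Psi_g$ is diagonal with entries $\psi_{g,j}\in[1/K,K]$.

**(A2)** $k_g\to\infty$, $\;3k_g\le n_g\le k_g^{\,a}$, and $1/K\le n_1/n_2\le K$.

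Parallel, essentially $\tau$-equivalent, congeneric and multidimensional tests are covered. The central quantity is

$$\delta_g=\frac{\big(\sum_j\psi_{g,j}^{2/3}\big)^{3/2}}{\sqrt{n_g}\,\sum_j\psi_{g,j}}. \tag{2}$$

It satisfies $K^{-2}\sqrt{k_g/n_g}\le\delta_g\le\sqrt{k_g/n_g}$. The upper bound is attained exactly when the error variances are equal.

## 3. Inference Approaches

### 3.1 Permutation Procedure

The obvious approach is to find the best sample split $\hat s_g$ and then proceed as for a fixed split. Put $\hat\lambda_{*,g}=\lambda_*(\widehat\Sigma_g)$ and $N=n_1+n_2$. The asymptotically distribution-free (ADF) variance estimate $\hat\sigma_g^2$ is the empirical variance of

$$(1-\hat\lambda_{*,g})\left(\frac{(\hat s_g'X_{g,i})^2}{e(\widehat\Sigma_g)}-\frac{(\mathbf 1'X_{g,i})^2}{V(\widehat\Sigma_g)}\right),\qquad 1\le i\le n_g.$$

This leads to the statistic

$$T_n=\sqrt{\frac{n_1n_2}{N}}\;\frac{\hat\lambda_{*,1}-\hat\lambda_{*,2}}{\hat\sigma},\qquad\hat\sigma^2=\frac{n_2\hat\sigma_1^2+n_1\hat\sigma_2^2}{N}.$$

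The ADF test compares $T_n$ with normal quantiles. The permutation test uses the quantiles obtained by permuting the group labels, with the splits optimized again after every permutation. It is exact if $\Sigma_1=\Sigma_2$. One might hope that repeating the optimization also accounts for the bias elsewhere in $H_0$, at least for equal sample sizes. It does not.

**Theorem 1.** *There is a $\psi_0\in(0,1)$ with the following property. For even $k$, let $\Sigma_g=(4/k)\mathbf 1\mathbf 1'+\Psi_g$, where $\Psi_1=I$ and the diagonal matrix $\Psi_2$ has $k/2$ entries $2-\psi_0$ and $k/2$ entries $\psi_0$. Then $\lambda_{*,g}=\alpha_{C,g}=0.8$ in both groups. Yet for $n_1=n_2=n$, the ADF test and the permutation test both satisfy*

$$\lim_{k\to\infty}\ \liminf_{n\to\infty}\ \mathbb P(\text{reject }H_0)=1.$$

The proof also identifies the bias. In the first group, whose items are parallel, $\sqrt{n/k}\,(\hat\lambda_*-\lambda_*)/(1-\lambda_*)$ tends in probability to $2P_*\approx1.53$ in the same iterated limit. Here $P_*$ is the ground state constant of the Sherrington–Kirkpatrick spin glass. In the second group the bias is smaller, and permuting removes this difference from the reference distribution.

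### 3.2 Diagonal Bound Procedure

An upper confidence bound for $e(\Sigma)$ needs only one good split. A lower bound must hold for all splits at once. We use the fact that, for a diagonal matrix $D$ and $c>0$,

$$D\preceq c\Sigma\quad\Longrightarrow\quad e(\Sigma)\ge\operatorname{tr}(D)/c, \tag{3}$$

because $s'Ds=\operatorname{tr}D$ for every split (cf. Bentler & Woodward, 1980). The following lemma supplies $c$ from the data.

**Lemma 1.** *Let $\nu S$ be Wishart with $\nu\ge k\ge2$ degrees of freedom and scale matrix $\Sigma\succ0$. Let $D$ be a fixed symmetric matrix. On the event $S\succ D$, let $\eta_1\ge\dots\ge\eta_k$ be the eigenvalues of $(S-D)^{-1}S$. With these held fixed, let $c_\beta$ be the $(1-\beta)$-quantile of*

$$\frac1\nu\Big(\sum_{i=1}^{\nu}Z_i^2-\sum_{j=2}^{k}\eta_jZ_j^2\Big),\qquad Z_i\overset{i.i.d.}{\sim}\mathcal N(0,1). \tag{4}$$

*Then $\mathbb P(S\succ D\text{ and }D\not\preceq c_\beta\Sigma)\le\beta$.*

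The choice of $D$ affects only the power, and we make it on a small pilot sample. The algorithm below is applied to each group separately, so the group index is omitted. Put $\beta=\alpha/8$ and $\epsilon=\min\{1/2,1/\log k\}$. Let $q_n(p)$ denote the $p$-quantile of $\chi^2_n$.

1. Let $\mathcal S$ be the set of splits whose coordinates change sign at most $r$ times, so that $|\mathcal S|\le2k^r$. Compute
$$V^-=\frac{nV(\widehat\Sigma)}{q_n(1-\beta)},\qquad V^+=\frac{nV(\widehat\Sigma)}{q_n(\beta)},\qquad e^+=\min_{s\in\mathcal S}\frac{n\,s'\widehat\Sigma s}{q_n(\beta/|\mathcal S|)}.$$

2. Take the first $n_0=\lceil\epsilon n\rceil$ examinees as the pilot sample. Draw a uniformly random set $A$ of $m=\min\{k,\lfloor n_0/2\rfloor\}$ items. In the pilot sample, regress each item $j$ on the items in $A\setminus\{j\}$, and call the residual mean square $\hat\psi_j$.

3. With $\nu=n-n_0$, put
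$$\omega_j=(1+\epsilon)\,\hat\psi_j^{-1/3}\Big(\frac1\nu\sum_i\hat\psi_i^{2/3}\Big)^{1/2},\qquad t=\frac{1+\epsilon^2}{\nu}\sum_j\frac1{\omega_j},$$
and $D=(1-t)\operatorname{diag}\big(\hat\psi_j(1-\omega_j)\big)$.

4. Let $S$ be the average of $X_iX_i'$ over the remaining $\nu$ examinees. If $S\succ D$, put $e^-=\operatorname{tr}(D)/\max\{c_\beta,1/\nu\}$. Otherwise put $e^-=0$.

5. Report the interval $J=[\,1-e^+/V^-,\ 1-e^-/V^+\,]$.

The proposed test is $\varphi=\mathbb 1\{J_1\cap J_2=\emptyset\}$. For fixed $r$, it examines only polynomially many splits.

The weights in step 3 can be understood as follows. The proofs show that the data can confirm the inequality $\Sigma\succeq\operatorname{diag}(\psi_j(1-\omega_j))$ when $\sum_j\omega_j^{-2}$ is slightly smaller than $n$. The resulting loss in (3) is $\sum_j\psi_j\omega_j$. Under the constraint $\sum_j\omega_j^{-2}\le n$, this loss is smallest for $\omega_j\propto\psi_j^{-1/3}$, and its minimum is $\delta\operatorname{tr}\Psi$.

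### 3.3 The Detection Boundary

Our main result states that no valid procedure has a smaller loss.

**Theorem 2.**

*(a) For all $k_g\ge2$, $n_g\ge3k_g$ and $\Sigma_g\succ0$, the intervals $J_1$ and $J_2$ cover $\lambda_{*,1}$ and $\lambda_{*,2}$ simultaneously with probability at least $1-\alpha$. In particular, $\varphi$ has level $\alpha$ on all of $H_0$.*

*Now assume (A1) and (A2). Label the groups so that $\lambda_{*,1}\ge\lambda_{*,2}$, and suppose that*

$$\frac{\lambda_{*,1}-\lambda_{*,2}}{(1-\lambda_{*,2})\,\delta_2}\longrightarrow\theta\in[0,\infty].$$

*(b) If $\theta>1$, the power of $\varphi$ tends to one.*

*(c) If $\theta<1$, every sequence of tests $\phi$ with $\limsup\sup_{H_0}\mathbb E\phi\le\alpha$ satisfies*

$$\limsup\mathbb E_{\Sigma_1,\Sigma_2}\phi\le\min\Big\{1-(1-\alpha)^2\sqrt{1-\theta^2},\ \ \alpha+\tfrac12\sqrt{(1-\theta^2)^{-1/2}-1}\Big\}.$$

Thus no valid test is consistent for $\theta<1$, and none has limiting power above $\alpha$ for $\theta=0$. Within (A1) and (A2), the boundary depends only on the less reliable group. The loadings of that group enter only through $1-\lambda_{*,2}$.

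### 3.4 Remarks on the Assumptions and on Coefficient Alpha

**Comparison with alpha.** We have $1-\alpha_C=(k\operatorname{tr}\Sigma-V)/((k-1)V)$. Numerator and denominator both have the form $\operatorname{tr}(M\Sigma)$ with $M\succeq0$. Their sample versions therefore have relative variance at most $2/n$, for every $k$ and $\Sigma$. Hence two alphas can be separated whenever their relative difference is of larger order than $n^{-1/2}$.

For essentially $\tau$-equivalent tests of even length, $\alpha_C$ and $\lambda_*$ are the same number. Even there, a valid comparison of best splits requires a difference that is larger by a factor of order $\sqrt k$.

**On normality.** Parts (a) and (b) use normality. Part (c) applies to any larger model, including the ADF model, because a test that is valid there is valid for normal data.

**On the sample size.** The factor 3 in $n\ge3k$ comes from a moment inequality in the proof of (c). Some restriction of this kind is to be expected. When $k/n$ is large, exhaustive search detects negative sign perturbations below the spectral threshold (Perry et al., 2018). The condition $a<3$ makes the rounding error of a split negligible compared with $\delta\operatorname{tr}\Psi$.

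## 4. Other Reliability Functionals

The greatest lower bound (Jackson & Agunwamba, 1977) is

$$\lambda_{\rm glb}(\Sigma)=1-\frac{e_0(\Sigma)}{V(\Sigma)},\qquad e_0(\Sigma)=\max\{\operatorname{tr}D:\ D\text{ diagonal},\ 0\preceq D\preceq\Sigma\}.$$

It is defined by a semidefinite program, whereas $\lambda_*$ is defined by a combinatorial search. Statistically, the two comparisons are equally difficult.

**Corollary.** *Modify step 4 by putting $e^-=0$ whenever $D$ has a negative entry. Then parts (a) and (c) of Theorem 2 hold with $\lambda_{\rm glb}$ in place of $\lambda_*$ throughout. So does part (b), provided that*

$$\limsup\ \frac{\sum_j\psi_{2,j}^{2/3}}{n_2\min_j\psi_{2,j}^{2/3}}<1. \tag{5}$$

Condition (5) holds automatically if $k_2/n_2\to0$ or if the error variances are equal.

## 5. Numerical Illustration

Suppose that $\lambda_{*,2}=0.80$. The table gives the boundary value $\lambda_{*,2}+(1-\lambda_{*,2})\delta_2$ for $\lambda_{*,1}$. In the last column, half of the error variances are eight times as large as the others, so that $\delta_2\approx0.878\sqrt{k_2/n_2}$.

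| Items $k_2$ | Examinees $n_2$ | Equal error variances | Ratio 1:8 |
|---|---|---|---|
| 20 | 100 | 0.889 | 0.879 |
| 40 | 400 | 0.863 | 0.856 |
| 40 | 1000 | 0.840 | 0.835 |

These entries are values of the asymptotic formula and are not simulation results. They suggest that differences of practical size can lie below the boundary even in fairly large samples. The choice of $\epsilon$ and the division of $\alpha$ into eight parts were made to keep the proofs simple. At these test lengths, $\varphi$ keeps its level but will need larger differences than those shown.

## 6. Conclusion

We have studied the two-sample problem for the maximal split-half coefficient. Studentization and permutation, which work for alpha and for fixed splits, do not give a valid test once the split is optimized. A test with finite-sample level does exist for normal data with arbitrary covariance matrices. For long tests with a common factor structure, it detects relative differences above (2), and no valid test is consistent below (2). The cost of choosing the best split therefore cannot be removed by bias correction or by another resampling scheme.

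We have not determined the boundary for $n<3k$, and we have not constructed an optimal procedure for ordinal responses. The tuning of the procedure for moderate test lengths also calls for a simulation study.

## References

Baik, J., Ben Arous, G., & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability, 33*, 1643–1697.

Bandeira, A. S., Kunisky, D., & Wein, A. S. (2019). Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.

Bentler, P. M., & Woodward, J. A. (1980). Inequalities among lower bounds to reliability: With applications to test construction and factor analysis. *Psychometrika, 45*, 249–267.

Benton, T. (2015). An empirical assessment of Guttman's Lambda 4 reliability coefficient. In *Quantitative Psychology Research*. Springer.

Chung, E., & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics, 41*, 484–507.

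Cronbach, L. J. (1951). Coefficient alpha and the internal structure of tests. *Psychometrika, 16*, 297–334.

Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Annals of Mathematical Statistics, 41*, 1223–1226.

Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association, 64*, 1278–1302.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics, 1317*, 84–106.

Guerra, F., & Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics, 230*, 71–79.

Guttman, L. (1945). A basis for analyzing test-retest reliability. *Psychometrika, 10*, 255–282.

Hirano, K., & Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica, 80*, 1769–1790.

Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society, 16*, 665–670.

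Hunt, T. D., & Bentler, P. M. (2015). Quantile lower bounds to reliability based on locally optimal splits. *Psychometrika, 80*, 182–195.

Jackson, P. H., & Agunwamba, C. C. (1977). Lower bounds for the reliability of the total score on a test composed of non-homogeneous items: I. *Psychometrika, 42*, 567–578.

Onatski, A., Moreira, M. J., & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics, 41*, 1204–1231.

Oosterwijk, P. R., van der Ark, L. A., & Sijtsma, K. (2017). Overestimation of reliability by Guttman's $\lambda_4$, $\lambda_5$, and $\lambda_6$ and the greatest lower bound. In *Quantitative Psychology*. Springer.

Pauly, M., Umlauft, M., & Ünlü, A. (2016). Resampling-based inference methods for comparing two coefficient alpha. arXiv:1602.03727.

Perry, A., Wein, A. S., Bandeira, A. S., & Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics, 46*, 2416–2451.

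Shapiro, A., & ten Berge, J. M. F. (2000). The asymptotic bias of minimum trace factor analysis, with applications to the greatest lower bound to reliability. *Psychometrika, 65*, 413–425.

Talagrand, M. (2006). The Parisi formula. *Annals of Mathematics, 163*, 221–263.

ten Berge, J. M. F., & Sočan, G. (2004). The greatest lower bound to the reliability of a test and the hypothesis of unidimensionality. *Psychometrika, 69*, 613–625.

Valiant, G., & Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing, 46*, 429–455.

Verhelst, N. D. (1998). *Estimating the reliability of a test from a single test administration*. Report 98-2, Cito, Arnhem.

## A. Mathematical Appendix

We abbreviate "with probability tending to one" by whp, and we write $u=1-\lambda_*=e/V$. Implied constants may depend on $r$, $K$, $a$ and $\alpha$.

### Permutation Distribution: Proof of Theorem 1

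Fix an even $k$ and let $n\to\infty$. In both groups $V=5k$ and $s'\Sigma_gs=k+4(\mathbf 1's)^2/k$. The optimal splits are therefore the balanced ones, both in each group and in their mixture. Unless stated otherwise, extrema in this proof run over balanced $s$. Put

$$f_s(x)=\frac{(s'x)^2}{k}-\frac{(\mathbf 1'x)^2}{5k}.$$

The two standardized scores have squared correlation $(s'\Psi_g\mathbf 1)^2/(5k^2)\le1/5$. Thus $f_s(X)$ has mean zero and variance in $[16/5,4]$ in either group. Let $\bar f_s$ denote a sample average. For each original or permuted sample, the law of large numbers and $\bar f_s=O_p(n^{-1/2})$ give

$$5\sqrt n\,(\hat\lambda_*-0.8)=-\sqrt n\min_s\bar f_s+o_p(1),\qquad 1\le5\hat\sigma\le3\quad\text{whp}. \tag{6}$$

*The permutation quantiles are bounded independently of $k$.* Let $X_1,\dots,X_N$ be the pooled data, and let $\xi_i=\pm1$ be the permuted labels. Put $U_s=N^{-1/2}\sum_if_s(X_i)$ and $U_s^\pi=N^{-1/2}\sum_i\xi_if_s(X_i)$. By (6),

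$$|T_n^\pi|\le|\chi_U(U^\pi)|+o_p(1),\qquad\chi_U(y)=\tfrac12\Big[\min_s(U_s-y_s)-\min_s(U_s+y_s)\Big].$$

By the central limit theorem for sampling without replacement, the conditional law of $U^\pi$ given the data tends to $\mathcal N(0,\Gamma)$, where $\Gamma_{ss}\le4$.

For every $U$, the function $\chi_U$ is odd and 1-Lipschitz for the maximum norm. Under $\mathcal N(0,\Gamma)$ it therefore has mean zero and, by the Gaussian Poincaré inequality, variance at most 4. Weak convergence is uniform over functions with bounded supremum and Lipschitz norms. Hence, for each $x>0$,

$$\mathbb P(|T_n^\pi|>x+2\mid\text{data})\le4/x^2+o_p(1).$$

So there is a constant $C_\alpha$, not depending on $k$, such that whp both tests reject whenever $T_n>C_\alpha$.

*The statistic is of order at least $\sqrt k$.* For balanced $s$, the common factor cancels from $s'X$. By (6), $5\sqrt n(\hat\lambda_{*,g}-0.8)$ converges in distribution to

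$$Y_g=k^{-1}\max_s s'\Psi_g^{1/2}Z_g\Psi_g^{1/2}s+R_g.$$

Here $R_g\sim\mathcal N(0,2)$. The symmetric matrix $Z_g$ has independent entries on and above the diagonal, with laws $\mathcal N(0,2)$ and $\mathcal N(0,1)$ respectively.

Now let $k\to\infty$. Then $\|Z_g\|\le3\sqrt k$ whp. The maximum of $k^{-3/2}s'Z_gs$ over *all* sign vectors tends in probability to a constant $2P_*>0$ (Guerra & Toninelli, 2002; Talagrand, 2006). By sign symmetry the maximizer is uniformly distributed up to a global sign, so it can be balanced by changing $O_p(\sqrt k)$ coordinates. This changes the quadratic form by $O_p(k^{5/4})$. Consequently $Y_1/\sqrt k\to2P_*$.

After reordering the items, $\Psi_2^{1/2}$ differs from $\sqrt2\operatorname{diag}(I_{k/2},0)$ by at most $\sqrt{\psi_0}$ in operator norm. The same limit theorem in dimension $k/2$ gives

$$Y_2/\sqrt k\le\sqrt2P_*+9\sqrt{\psi_0}+o_p(1).$$

Choose $\psi_0$ with $9\sqrt{\psi_0}<(2-\sqrt2)P_*$. Then $Y_1-Y_2\to\infty$ in probability. By (6), the lower limit in $n$ of the rejection probability is at least $\mathbb P(Y_1-Y_2>3\sqrt2\,C_\alpha)$, which tends to one as $k\to\infty$. ∎

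### Finite-Sample Level: Proofs of Lemma 1 and Theorem 2(a)

Lemma 1 is invariant under a simultaneous congruence of $S$, $\Sigma$ and $D$. We may thus assume that $\Sigma=I$ and $D=\operatorname{diag}(d_1,\dots,d_k)$, with $d_1$ the largest entry. We must bound the probability that $S\succ D$ and $d_1>c_\beta$.

Write $S=G'G/\nu$, where $G$ has independent standard normal entries and columns $y_j$. The subscript $-j$ denotes deletion of item $j$. Whenever $S_{-j}\succ D_{-j}$, put

$$H_j=\frac1\nu G_{-j}(S_{-j}-D_{-j})^{-1}G_{-j}',\qquad Q_j=\frac1\nu\,y_j'(I-H_j)y_j.$$

The matrix $H_j$ does not depend on $y_j$. Its nonzero eigenvalues $\gamma_1\ge\dots\ge\gamma_{k-1}$ are those of $(S_{-j}-D_{-j})^{-1}S_{-j}$. On the event $S\succ D$, the Schur complement formula and Cauchy interlacing give

$$\frac1{[(S-D)^{-1}]_{jj}}=Q_j-d_j>0,\qquad\eta_i\ge\gamma_i\ge\eta_{i+1}\quad(1\le i<k). \tag{7}$$

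Take $j=1$ and condition on a value of $G_{-1}$ with $S_{-1}\succ D_{-1}$. Then $Q_1$ has the law (4) with $(\gamma_1,\dots,\gamma_{k-1})$ in place of $(\eta_2,\dots,\eta_k)$. Let $\tilde c$ be its conditional $(1-\beta)$-quantile. Since (4) decreases in each weight, (7) shows that $c_\beta\ge\tilde c$ when $S\succ D$. The event in question therefore implies $Q_1>d_1>c_\beta\ge\tilde c$. This has conditional probability at most $\beta$, which proves Lemma 1.

For Theorem 2(a), note that $\nu\ge\lfloor n/2\rfloor\ge k$. Given the pilot sample and $A$, the matrix $D$ is fixed. Lemma 1 and (3) give $\mathbb P(e^->e)\le\beta$.

For every fixed $x\neq0$ we have $n\,x'\widehat\Sigma x/x'\Sigma x\sim\chi_n^2$. So each of the events $V^->V$, $V^+<V$ and $e^+<e$ has probability at most $\beta$, the last by a union bound over $\mathcal S$. Summing over these four events and both groups gives $8\beta=\alpha$. ∎

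### Asymptotics of the Diagonal Bound

The next lemma shows when Lemma 1 yields $c_\beta\le1-t$ up to a negligible error. Its second step is a version of the Marchenko–Pastur equation. We derive it directly because we need errors of smaller order than $\sqrt{k/\nu}$ also when $k/\nu\to0$.

**Lemma 2.** *Let $k\to\infty$, $\nu\ge2k$, $\epsilon=1/\log k$ and $\zeta=\sqrt{k/\nu}$. In Lemma 1, take $\Sigma=I$ and $D=(1-t)(I-\Omega)$, where $\Omega=\operatorname{diag}(w_j)$. Suppose that $t\asymp\zeta$, $t\le3/4$, $\min_jw_j\ge c\zeta$ for a constant $c>0$, and*

$$(1-2\epsilon^2)\,t\le\frac1\nu\sum_j\frac1{w_j}\le(1-\epsilon^2/2)\,t,\qquad\frac1\nu\sum_j\frac1{w_j^2}\le1-\epsilon. \tag{8}$$

*Then whp $S\succ D$ and $c_\beta\le1-t+O(\epsilon t)$.*

*Proof.* We keep the notation $G$, $H_j$, $Q_j$ and $d_j$. Note that $\nu^{-1/2}\asymp t/\sqrt k$, which is $o(\epsilon^pt)$ for every $p$.

*Step 1: positivity with a margin.* We use Gordon's comparison inequality (Gordon, 1988, Lemma 3.1). Let $y\in\mathbb R^\nu$, $h\in\mathbb R^k$ and $\xi\in\mathbb R$ be standard normal, independent of each other and of $G$. For any continuous function $b$ on the unit sphere,

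$$\mathbb P\big(\|Gx\|+\xi\ge b(x)\text{ for all unit }x\big)\ge\mathbb P\big(\|y\|+h'x\ge b(x)\text{ for all unit }x\big).$$

Put $t_0=(1-\epsilon^2/4)t$. By (8), the variable $h'\Omega^{-1}h$ has mean at most $\nu t(1-\epsilon^2/2)$ and variance at most $2\nu$. It is therefore at most $\nu t_0$ whp. By the Cauchy–Schwarz inequality, the right-hand probability then tends to one for

$$b(x)=\sqrt\nu-\log k-\sqrt{\nu t_0\,x'\Omega x}.$$

Hence, whp, uniformly over unit vectors $x$ with $w=x'\Omega x\le1$,

$$x'Sx\ge(1-\sqrt{t_0w})^2-o(\epsilon^2t)\ge(1-t_0)(1-w)-o(\epsilon^2t).$$

For $w\le0.96$ this gives

$$x'(S-D)x\ge(t-t_0)(1-w)-o(\epsilon^2t)\ge\epsilon^2t/200.$$

Since $\nu\ge2k$, the standard bounds on extreme Gaussian singular values give $0.08\,I\preceq S\preceq3I$ whp. For $w>0.96$ we have $x'Dx\le0.04$, and thus $x'(S-D)x\ge0.04$. Altogether, whp,

$$S-D\succeq\frac{\epsilon^2t}{200}\,I,\qquad\eta_1\le\bar\eta:=\frac{600}{\epsilon^2t}. \tag{9}$$

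*Step 2: the sum of the eigenvalues.* Put $\hat t=\nu^{-1}\sum_j\eta_j$. The event $\{S_{-j}\succ D_{-j},\ \|H_j\|\le\bar\eta\}$ depends only on $G_{-j}$, and it contains the event (9). On it, the squared Frobenius norm of $I-H_j$ is at most $\nu+k\bar\eta^2=O(\nu\epsilon^{-4})$. Bernstein's inequality for Gaussian quadratic forms shows that

$$|Q_j-1+\nu^{-1}\operatorname{tr}H_j|=O(\epsilon^{-2}\nu^{-1/2}\log k),$$

except with conditional probability at most $k^{-2}$. On (9), interlacing gives $0\le\nu\hat t-\operatorname{tr}H_j\le\bar\eta$, and $\bar\eta/\nu=O(\epsilon^{-2}t/k)$. A union bound yields

$$\max_j|Q_j-(1-\hat t)|=o(\epsilon^2t)\quad\text{whp}. \tag{10}$$

Moreover, (7) gives the identity

$$\nu\hat t=k+\sum_jd_j[(S-D)^{-1}]_{jj}=\sum_j\frac{Q_j}{Q_j-d_j}. \tag{11}$$

Suppose that $\hat t<t$, and write $1-\hat t=(1-t)(1+z)$, where $0<z\le3$. Put $F(z)=\nu^{-1}\sum_j(w_j+z)^{-1}$. Since $1-\hat t-d_j=(1-t)(w_j+z)$ and $w_j\ge c\zeta$, inserting (10) into (11) gives

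$$t-\frac z{1+z}=\frac{\hat t}{1+z}=F(z)+o(\epsilon^2t). \tag{12}$$

Apply Jensen's inequality to the increasing concave function $x\mapsto x/(1+zx)$, at the points $1/w_j$ with weights $1/(\nu F(0)w_j)$. By (8) and $F(0)\le1-\epsilon$,

$$F(0)-F(z)=\frac z\nu\sum_j\frac1{w_j(w_j+z)}\le\frac{(1-\epsilon)z}{1+(1-\epsilon)z/F(0)}\le(1-\epsilon)\frac z{1+z}.$$

Together with (12), this implies

$$\epsilon\,\frac z{1+z}\le t-F(0)+o(\epsilon^2t)\le3\epsilon^2t.$$

So $z\le12\epsilon t$. Whether or not $\hat t<t$, we conclude that $\hat t\ge t-12\epsilon t$ whp.

*Step 3: the quantile.* On (9), the variable (4) has mean $1-\hat t+\eta_1/\nu$. Its variance is at most $2(\nu+k\bar\eta^2)/\nu^2=O(\epsilon^{-4}/\nu)$. Chebyshev's inequality gives $c_\beta\le1-\hat t+o(\epsilon^2t)$, and Step 2 completes the proof. ∎

### Power: Proof of Theorem 2(b)

We work in one group and omit its index. Let $\ell_j'$ be the rows of $\Lambda$, and put $\zeta=\sqrt{k/\nu}\asymp\delta$. Since $a<3$, both $1/k$ and $n^{-1/2}$ are $o(\epsilon^p\zeta)$ for every $p$.

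*A good split.* The theorem of Hobby & Rice (1965) states that, for any $r$ integrable functions on an interval, some $\pm1$-valued step function with at most $r$ jumps is orthogonal to all of them. Apply it to the coordinates of $x\mapsto\ell_{\lceil x\rceil}$ on $(0,k]$, and move each jump to the nearest integer. This produces an $s\in\mathcal S$ with $\|\Lambda's\|\le rK$. Therefore

$$\operatorname{tr}\Psi\le e(\Sigma)\le\min_{s\in\mathcal S}s'\Sigma s\le\operatorname{tr}\Psi+r^2K^2. \tag{13}$$

Chi-square tail bounds now give

$$V^\pm=V\big(1+O_p(n^{-1/2})\big),\qquad e^+\le e\Big(1+O_p\big(k^{-1}+\sqrt{(\log k)/n}\big)\Big). \tag{14}$$

*The pilot estimates.* We have $m\ge\epsilon k$ eventually. By Chebyshev's inequality, $m^{-1}\sum_{i\in A}\ell_i\ell_i'-\Lambda'\Lambda/k\to0$ in probability. By (A1), whp and uniformly in $j$, the conditional variance of item $j$ given the items in $A\setminus\{j\}$ is therefore

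$$\psi_j+\ell_j'\Big(I+\sum_{i\in A\setminus\{j\}}\ell_i\ell_i'/\psi_i\Big)^{-1}\ell_j=\psi_j+O(1/m).$$

Given $A$, the estimate $\hat\psi_j$ is this variance times $\chi_f^2/f$ for some $f\ge n_0/2$. A union bound gives, whp,

$$\max_j|\hat\psi_j/\psi_j-1|=O\big((k^{-1}+n^{-1/2})\log k\big)=o(\epsilon^2\zeta). \tag{15}$$

We condition on a pilot sample satisfying (15). All subsequent bounds are uniform over such samples.

*Reduction to Lemma 2.* We have $\omega_j\asymp\zeta$, $t\asymp\zeta$ and $\nu^{-1}\sum_j\omega_j^{-2}=(1+\epsilon)^{-2}$. Eventually $\nu\ge2k$, and the Cauchy–Schwarz inequality then gives $t\le\zeta\le3/4$.

Write $D=(1-t)\Psi(I-\tilde\Omega)$ with $\tilde\Omega=\operatorname{diag}(\tilde\omega_j)$. By (15), $\tilde\omega_j=\omega_j(1+o(\epsilon^2))$ uniformly in $j$. A congruence takes $\Sigma$ to $I$ and $D$ to $(1-t)(I-\operatorname{diag}(w_j))$, where the $w_j$ are the eigenvalues belonging to the Rayleigh quotient

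$$\frac{x'\Psi\tilde\Omega x+\|\Lambda'x\|^2}{x'\Psi x+\|\Lambda'x\|^2}.$$

This quotient is at least $\min\{1,\min_j\tilde\omega_j\}\ge c\zeta$. On the kernel of $\Lambda'$, which has codimension at most $r$, it agrees with $x'\Psi\tilde\Omega x/x'\Psi x$. By interlacing, the counting functions of $(w_j)$ and $(\tilde\omega_j)$ differ by at most $r$. Thus, for $p=1,2$,

$$\sum_jw_j^{-p}=\sum_j\tilde\omega_j^{-p}+O(\zeta^{-p})=(1+o(\epsilon^2))\sum_j\omega_j^{-p}.$$

The definitions of $\omega_j$ and $t$ now give (8), so Lemma 2 applies.

*Conclusion.* We have $\sum_j\psi_j\tilde\omega_j=(1+O(\epsilon))\,\delta\operatorname{tr}\Psi$. Since $\delta\le3^{-1/2}$, it follows that $\operatorname{tr}D>0$ eventually. Lemma 2 and (13) give, whp,

$$e^-\ge\frac{(1-t)\sum_j\psi_j(1-\tilde\omega_j)}{1-t+O(\epsilon t)}=e\,\big(1-\delta+O(\epsilon\delta)\big). \tag{16}$$

By (A2), both $1/k_1$ and $\sqrt{(\log k_1)/n_1}$ are $o(\delta_2)$. Indeed, $k_1\delta_2$ is at least a constant multiple of $n_1^{3/(2a)-1/2}$, and $\log k_1=O(\log k_2)$. Hence (14) and (16) yield

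$$e_1^+/V_1^-\le u_1\big(1+o_p(\delta_2)\big),\qquad e_2^-/V_2^+\ge u_2\big(1-\delta_2-o_p(\delta_2)\big).$$

If $\theta>1$, then eventually $u_1\le u_2(1-\vartheta\delta_2)$ for some fixed $\vartheta>1$. So whp the lower end of $J_1$ exceeds the upper end of $J_2$. ∎

### Lower Bound: Proof of Theorem 2(c)

We keep $\Sigma_1$ fixed and perturb $\Sigma_2$. Quantities without a group index refer to group 2. Fix $\vartheta\in(\theta,1)$, and put

$$b_j=\frac{\psi_j^{1/3}}{\big(n\sum_i\psi_i^{2/3}\big)^{1/2}},\qquad p_j=\sqrt{b_j\psi_j}.$$

Then

$$\sum_jb_j^2=\frac1n,\qquad\sum_jb_j\le\sqrt{k/n}<1,\qquad\Big(\sum_jp_j\Big)^2=\delta\operatorname{tr}\Psi.$$

For $s\in\{\pm1\}^k$ and $0\le x\le1$, let $v_s=(\sqrt{b_j}\,s_j)_j$ and

$$\Sigma_{s,x}=\Lambda\Lambda'+\Psi^{1/2}(I-xv_sv_s')\Psi^{1/2}.$$

This matrix is positive definite because $\|v_s\|<1$.

*Step 1: most perturbations reach $H_0$.* Let $P$ be the orthogonal projection onto the column space of $\Lambda$. Call $s$ *regular* if

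$$\|Ps\|^2\le\log k\qquad\text{and}\qquad\Big(\sum_jp_js_j\Big)^2\le(\log k)\sum_jp_j^2.$$

By Markov's inequality, a fraction $1-o(1)$ of all sign vectors is regular. The following estimates are uniform over regular $s$.

By (A1) we have $P_{jj}\le K^3/k$. Hence $\kappa=\|Ps\|_\infty\le(K^3\log k/k)^{1/2}\to0$. The vector $y=(s-Ps)/(1+\kappa)$ lies in the polytope $[-1,1]^k\cap\ker\Lambda'$, and it satisfies $s_jy_j\ge1-2\kappa$ for all $j$.

The linear function $y\mapsto\sum_jp_js_jy_j$ attains its maximum over this polytope at a vertex. A vertex has at most $r$ coordinates different from $\pm1$. Rounding these to the nearest sign gives a split $z$ with

$$\|\Lambda'z\|\le rK,\qquad\sum_jp_js_jz_j\ge(1-o(1))\sum_jp_j.$$

Here we used that all $p_j$ are of the same order. Since $1/k=o(\delta)$,

$$e(\Sigma_{s,\vartheta})\le z'\Sigma_{s,\vartheta}z\le\operatorname{tr}\Psi\,\big(1-\vartheta\delta+o(\delta)\big).$$

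Furthermore, $\sum_jp_j^2=O(\delta)$ and $V\ge k/K$, so that

$$V(\Sigma_{s,\vartheta})=V-\vartheta\Big(\sum_jp_js_j\Big)^2=V\,(1-o(\delta)).$$

Because $\operatorname{tr}\Psi/V\le u_2$ and $\vartheta>\theta$, we eventually have

$$u(\Sigma_{s,\vartheta})\le u_2\big(1-\vartheta\delta+o(\delta)\big)<u_1\le u_2=u(\Sigma_{s,0}).$$

By continuity, there is an $x_s\in[0,\vartheta]$ with $u(\Sigma_{s,x_s})=u_1$. The pair $(\Sigma_1,\Sigma_{s,x_s})$ thus satisfies $H_0$ exactly.

*Step 2: the likelihood ratio.* Represent each observation in group 2 as $\Lambda f+\Psi^{1/2}\varepsilon$, with standard normal factors $f$ independent of $\varepsilon$. Under $\Sigma_2$ we have $\varepsilon\sim\mathcal N(0,I)$. Under $\Sigma_{s,x_s}$ we have $\varepsilon\sim\mathcal N(0,I-x_sv_sv_s')$.

Any test is a function of these latent variables and of sample 1. On their joint space, let $\mathbb E_0$ denote expectation under the alternative $(\Sigma_1,\Sigma_2)$. Let $L$ be the density, relative to this alternative, of the uniform mixture of null distributions over regular $s$.

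For matrices $0\preceq B,\tilde B\prec I$, consider the densities of $\mathcal N(0,I-B)$ and $\mathcal N(0,I-\tilde B)$ relative to $\mathcal N(0,I)$. A Gaussian integral shows that their product has expectation $\det(I-B\tilde B)^{-1/2}$ under $\mathcal N(0,I)$. Hence $\mathbb E_0L^2$ is the average of

$$\big(1-x_sx_{\tilde s}(v_s'v_{\tilde s})^2\big)^{-n/2}$$

over regular $s$ and $\tilde s$. Bounding $x_s$ by $\vartheta$ and extending the sum to all sign vectors gives

$$\mathbb E_0L^2\le(1+o(1))\,\mathbb E(1-\vartheta^2R^2)^{-n/2},\qquad R=\sum_jb_j\xi_j, \tag{17}$$

where the $\xi_j$ are independent uniform signs.

*Step 3: a moment inequality.* Let $M_{2i}=\mathbb E(\sum_j\xi_j)^{2i}$. For a given sum of squared weights, the even moments of a weighted sum of signs are largest when the weights are equal (Efron, 1969; Eaton, 1970). Thus $\mathbb ER^{2i}\le(nk)^{-i}M_{2i}$.

The generating function $C(x)=\cosh^kx=\sum_iM_{2i}x^{2i}/(2i)!$ satisfies

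$$3k^2C-\frac{d^2C}{dx^2}-\frac{3k-1}{x}\frac{dC}{dx}=k\cosh^{k-2}x\left[k\cosh2x+2k-1-(3k-1)\frac{\sinh2x}{2x}\right].$$

The bracket has constant term zero. For $i\ge1$, its coefficient of $(2x)^{2i}/(2i)!$ is $k-(3k-1)/(2i+1)>0$. All Taylor coefficients of the left side are therefore nonnegative, which means that

$$M_{2i+2}\le\frac{(2i+1)k}{1+2i/(3k)}\,M_{2i}.$$

As $n\ge3k$, induction gives

$$\mathbb ER^{2i}\le\frac{(2i-1)!!}{n(n+2)\cdots(n+2i-2)}.$$

Since $|R|<1$, we may expand the binomial series and obtain

$$\mathbb E(1-\vartheta^2R^2)^{-n/2}=\sum_{i\ge0}\frac{n(n+2)\cdots(n+2i-2)}{2^i\,i!}\,\vartheta^{2i}\,\mathbb ER^{2i}\le\sum_{i\ge0}\frac{(2i-1)!!}{2^i\,i!}\,\vartheta^{2i}=\frac1{\sqrt{1-\vartheta^2}}. \tag{18}$$

*Step 4: conclusion.* The level condition and Step 1 give $\mathbb E_0(L\phi)\le\alpha+o(1)$. By the Cauchy–Schwarz inequality,

$$(1-\alpha-o(1))^2\le\mathbb E_0L^2\cdot\mathbb E_0(1-\phi).$$

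In addition,

$$\mathbb E_0\phi-\mathbb E_0(L\phi)\le\tfrac12\mathbb E_0|L-1|\le\tfrac12\sqrt{\mathbb E_0L^2-1}.$$

Insert (17) and (18), and let $\vartheta\downarrow\theta$. This gives both bounds. ∎

### The Greatest Lower Bound: Proof of the Corollary

By (3) we always have $e_0\le e$, so $e^+$ is also an upper confidence bound for $e_0$. If $0\preceq D\preceq c\Sigma$ with $c>0$, then $e_0\ge\operatorname{tr}(D)/c$ by definition. This proves (a).

Under (A1) we have $\operatorname{tr}\Psi\le e_0\le e$, so (13) also holds for $e_0$. By (5) and (15), whp all $\omega_j$ in group 2 are smaller than one. The modification of step 4 then has no effect in that group, and the proof of (b) applies unchanged.

The proof of (c) uses three properties of $e$: the upper bound $e(\Sigma_{s,\vartheta})\le z'\Sigma_{s,\vartheta}z$, the lower bound $e(\Sigma_2)\ge\operatorname{tr}\Psi_2$, and continuity. The first two hold for $e_0$ by the inequalities just stated. The third holds because $e_0$ is finite and concave on the open cone of positive definite matrices. ∎
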